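# Umbrella Mechanisms: The Optimal Privacy Rate under Composition Is a Shannon Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the smallest privacy budget per query with which $n\to\infty$ queries can be answered under $(\varepsilon,\delta)$-differential privacy and a cost constraint, when all mechanisms are allowed. For independent noise, the answer is known to be a minimax KL-divergence. We prove that the unrestricted answer is a minimax mutual information: the capacity of an additive channel whose input is limited by the sensitivity and whose noise is the worst one permitted by the cost. The formula holds in every dimension, for every sensitivity, and for every subexponentially small $\delta$. It is always strictly below the KL value. It is attained online by *umbrella mechanisms*, which with tiny probability switch to a wider noise law for the whole session. For scalar queries with a variance constraint and large sensitivity, the budget drops by a factor of at least three. We also give a single-letter formula for the privacy rate of every finite task and every decay rate of $\delta$, including $\delta=0$.**

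## I. Introduction

A dataset protected by differential privacy (DP) [1] is usually queried many times, and the budget $\varepsilon$ grows with the number $n$ of queries [2], [3]. When the accuracy of each answer is held fixed, the growth is linear. The basic design problem is then to minimize the *privacy rate* $\varepsilon/n$.

Alghamdi et al. [4], [5] studied this problem for mechanisms that treat the queries independently. Suppose that one individual can move each answer by a vector in a set $S$, and that the noise law $p$ must satisfy $\mathbb E_p[c]\le C$. The best rate of i.i.d. noise is

$$K_S(C):=\inf_{\mathbb E_p[c]\le C}\ \sup_{v\in S}\ D(T_vp\,\|\,p),\tag{1}$$

where $T_v$ is translation by $v$. For $S=[-s,s]$, the cactus mechanisms of [4] approach (1). The Schrödinger mechanisms of [5] solve it as $s\to0$.

The definition of DP does not require independence, so (1) leaves the fundamental limit open. We show that this limit is

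$$R_S(C):=\inf_{\mathbb E[c(Z)]\le C}\ \sup_{V\in S}\ I(V;V+Z),\tag{2}$$

where $V$ and $Z$ are independent. This is the value of a jamming game, in which the individual signals through $V$ and the curator jams with $Z$.

The two formulas differ for a simple reason. In (1), the law $p$ must be accurate and must also cover its own shifts. The second duty can be passed to another law $q$, used with probability $\eta$ for all $n$ queries at once. The price is $\log(1/\eta)$, paid only once. The rate becomes $\sup_vD(T_vp\|q)$, whose minimum over $q$ is a channel capacity. Our converse shows that no other form of correlation or data dependence gains anything further.

### A. Related Work and Contributions

Our results are as follows.

1. The optimal rate over all mechanisms acting on the query answers is (2), with an exact correction for non-vanishing $\delta$. Adaptive queries cost nothing extra (Theorem 1).
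2. For sums of records, where the mechanism may inspect the records, the optimal rate is (2) with $S$ replaced by the range of one record (Theorem 2).
3. Every finite task has a single-letter privacy rate, for every exponent of $\delta$ (Theorem 3).
4. I.i.d. noise, including cactus noise, is never optimal. The Schrödinger rate reappears as the small-sensitivity limit of (2) (Section IV).

The closest works are [4], [5] and the numerical method of [6], all of which optimize independent noise; see the survey [7]. At fixed $\varepsilon$ and growing dimension, Gaussian noise is asymptotically optimal in mean squared error within classes of additive mechanisms [8], [9]. That regime differs from the one considered here and in [4], [5], where $\varepsilon$ grows with $n$. Lebeda [10] used correlated Gaussian noise to improve counting queries under addition or removal of a record.

Pure DP is known to bound mutual information [11], and Cuff and Yu [12] proposed conditional mutual information as a relaxed privacy definition. Our theorems turn such comparisons into equalities after amortization, much as [13] does for communication complexity. Mutual-information games like (2) are classical [14], [15].

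Several of our tools come from earlier work. Mixing an accurate output with a diffuse one is familiar from local DP [16], where the diffuse component does not depend on the data. The converse of Theorem 1 uses a change of measure in the style of [17]. The proof of Theorem 3 combines the method of types [18] with packing [19] and with discounting by the number of changed records [20], [21].

### B. Notation and Assumptions

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $h$ is differential entropy. Answers lie in $\mathbb R^m$, and $S\subset\mathbb R^m$ is nonempty and compact. We write $\mathcal P_C$ for the set of Borel probability laws $p$ with $\mathbb E_p[c]\le C$, where always $C>0$.

For independent $V\sim\pi$ and $Z\sim p$, put $I(\pi,p):=I(V;V+Z)$. For every law $q$,

$$\int D(T_vp\|q)\,\pi(dv)=I(\pi,p)+D(\pi*p\,\|\,q).\tag{3}$$

A density is *$L$-regular* if it is positive and its logarithm is $L$-Lipschitz. Mixtures of translates of such a density are again $L$-regular.

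Let $\mathsf E_\varepsilon(P\|Q):=\sup_E\,[P(E)-e^\varepsilon Q(E)]$. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathsf E_\varepsilon(M_d\|M_{d'})\le\delta$ for all neighboring inputs $d,d'$. For adaptive queries, $M_d$ is the law of the transcript against an arbitrary analyst, who may be taken to be deterministic.

**Assumption 1.** *The cost $c:\mathbb R^m\to[0,\infty)$ is continuous, $c(0)=0$, and $c(z)\to\infty$ as $|z|\to\infty$. For some constant $a$ and all $z,v$,*

$$c(z+v)\le ae^{a|v|}(1+c(z)).$$

This assumption is in force except in Section III. It covers all positive powers of norms and all costs admitted in [5].

## II. From DP to Shannon Capacity

A query $f$ has *sensitivity set* $S$ if $f(d)-f(d')\in S$ for all neighbors $d,d'$. Sensitivity sets are taken to be symmetric.

### A. The Umbrella Mechanism

**Definition 1.** The *umbrella mechanism* with parameters $(p,q,\eta)$ draws one hidden bit before the first query. With probability $1-\eta$ it adds i.i.d. noise of law $p$ to all answers. With probability $\eta$ it adds i.i.d. noise of law $q$ to all answers.

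Its analysis rests on the following observation.

**Lemma 1.** *Let $M^0,\dots,M^k$ be mechanisms. Suppose that for each ordered pair of neighbors $(d,d')$ there is an $i\ge1$ with $\mathsf E_t(M^0_d\|M^i_{d'})\le\eta$. Then*

$$M=(1-\eta)M^0+\frac\eta k\sum_{i=1}^kM^i$$

*is $(t+\log(k/\eta),\,2\eta)$-DP.*

*Proof.* For every event $E$,

$$M_d(E)\le\eta+M_d^0(E)\le2\eta+e^tM^i_{d'}(E)\le2\eta+e^t(k/\eta)M_{d'}(E).\qquad\square$$

**Proposition 1.** *Let $p$ be $L$-regular, let $\pi$ be a law on $S$, and set $q=\pi*p$. For $n$ adaptive queries with sensitivity set $S$, the umbrella mechanism is $(\varepsilon,2\eta)$-DP with*

$$\varepsilon=n\sup_{v\in S}D(T_vp\|q)+L\operatorname{diam}(S)\sqrt{2n\log(1/\eta)}+\log(1/\eta).\tag{4}$$

*Proof.* Let $M^0$ and $M^1$ add noise $p$ and $q$, respectively. Under $M_d^0$, the log-likelihood ratio against $M^1_{d'}$ is

$$\sum_{j=1}^n\log\frac{p(Z_j)}{q(Z_j+v_j)},\tag{5}$$

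where $v_j=f_j(d)-f_j(d')\in S$ is determined by the past. Each term has conditional mean $D(T_{v_j}p\|q)$ and absolute value at most $L\operatorname{diam}(S)$. Let $t$ be the sum of the first two terms of (4). By the Azuma–Hoeffding inequality, (5) exceeds $t$ with probability at most $\eta$. Hence $\mathsf E_t(M_d^0\|M^1_{d'})\le\eta$, and Lemma 1 applies. $\square$

The next lemma connects (4) with (2). For a finitely supported law $\pi$, set

$$r_\pi(C):=\min_{p\in\mathcal P_C}I(\pi,p).$$

**Lemma 2.** *For every nonempty compact $S$, the following hold.*

1. *The infimum in (2) is attained, and $R_S$ is finite and continuous on $(0,\infty)$.*
2. *$R_S(C)=\sup_\pi r_\pi(C)$, where $\pi$ ranges over finitely supported laws on $S$.*
3. *For each $\xi>0$ there are a regular $p\in\mathcal P_C$ and a law $\pi$ on $S$ such that $\sup_{v\in S}D(T_vp\,\|\,\pi*p)\le R_S(C)+\xi$.*

### B. The Optimal Privacy Rate

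We compare the umbrella mechanism with mechanisms that see all $n$ exact answers in advance and process them arbitrarily.

**Definition 2.** Let $\varepsilon_n^\star(\delta)$ be the infimum of $\varepsilon\ge0$ over Markov kernels $M$ from $(\mathbb R^m)^n$ to itself that satisfy

$$\mathsf E_\varepsilon(M_x\|M_{x'})\le\delta\quad\text{whenever }x-x'\in S^n,$$

$$\frac1n\sum_{j=1}^n\mathbb E_{Y\sim M_x}[c(Y_j-x_j)]\le C\quad\text{for all }x.$$

**Theorem 1.** *Let $\delta_n\to\delta\in[0,1)$ with $\log(1/\delta_n)=o(n)$. Then*

$$\lim_{n\to\infty}\frac{\varepsilon_n^\star(\delta_n)}n=R_S\!\left(\frac C{1-\delta}\right).\tag{6}$$

*This rate is attained by additive mechanisms that answer adaptive queries online and meet the cost bound on every query. For $\delta=0$, umbrella mechanisms attain it.*

The factor $1-\delta$ arises because the definition permits releasing the exact answers with probability $\delta$. It disappears in the usual case $\delta_n\to0$.

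**Remark 1.** The umbrella mechanism is within total variation distance $\eta$ of i.i.d. noise. It therefore gives essentially the same protection against a test whose error probabilities are much larger than $\eta$. Theorem 1 identifies the least $\varepsilon$ that can be certified: it is the number of nats that one individual's data can transmit through the answers.

### C. Sums of Records

A mechanism can do better if it sees the records behind the answers. Let the dataset be an $N\times n$ array with entries $x_{ij}$ in a compact set $A\subset\mathbb R^m$. Query $j$ is $\sum_ix_{ij}$, and neighbors differ by the replacement of one row. Let $\varepsilon_{N,n}^\star(\delta)$ be the optimal budget over all mechanisms on such arrays, under the same average cost constraint.

**Theorem 2.** *If $N=N_n\to\infty$, $\delta_n\to0$ and $\log(N_n/\delta_n)=o(n)$, then*

$$\lim_{n\to\infty}\frac{\varepsilon^\star_{N,n}(\delta_n)}n=R_A(C).$$

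*This rate is attained online, for adaptive sum queries.*

These queries have sensitivity set $A-A$, yet the rate involves only $A$. For an interval, the effective sensitivity is halved.

## III. From Queries to Arbitrary Tasks

Mutual information also governs problems with no additive structure. Fix a number $N$ of individuals, finite sets $\mathcal X$ and $\mathcal Y$, and a cost $c:\mathcal X^N\times\mathcal Y\to[0,\infty)$ with $\min_yc(x,y)=0$ for every $x$. Voting, selection, medians and classification on finite domains all have this form.

A dataset is an $N\times n$ array over $\mathcal X$. Its columns $x_1,\dots,x_n$ are $n$ instances of the task, and neighbors differ in one row. A mechanism outputs $Y\in\mathcal Y^n$ and must satisfy $\frac1n\sum_j\mathbb E[c(x_j,Y_j)]\le C$ on every dataset. Let $\varepsilon_n^{\rm task}(\delta)$ be the optimal budget.

For a joint law $Q$ of $(X,Y)\in\mathcal X^N\times\mathcal Y$ and a group $T\subseteq[N]$, put

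$$I(T):=I(X_T;Y\mid X_{T^c})=H(Y\mid X_{T^c})-H(Y\mid X).$$

For $\gamma\in[0,\infty]$, define

$$\Lambda_\gamma(Q):=\max_{T_1\subset\dots\subset T_r}\min\left\{\frac{I(T_1)+\gamma}1,\dots,\frac{I(T_{r-1})+\gamma}{r-1},\ \frac{I(T_r)}r\right\}.\tag{7}$$

The maximum is over $1\le r\le N$ and chains with $|T_j|=j$.

**Theorem 3.** *Let $\delta_n\to0$ and $\frac1n\log(1/\delta_n)\to\gamma\in[0,\infty]$, with $\delta_n=0$ allowed. Then*

$$\lim_{n\to\infty}\frac{\varepsilon_n^{\rm task}(\delta_n)}n=\sup_{P_X}\ \min_{P_{Y|X}:\ \mathbb E[c(X,Y)]\le C}\ \Lambda_\gamma(P_XP_{Y|X}).\tag{8}$$

At the two endpoints,

$$\Lambda_0=\max_iI(X_i;Y\mid X_{-i}),\qquad\Lambda_\infty=\max_{T\ne\emptyset}\frac{I(X_T;Y\mid X_{T^c})}{|T|}.$$

Thus, for subexponential $\delta$, amortized DP is the criterion of [12], with the channel allowed to depend on the input law. Amortized pure DP imposes the same bound per member on every group. In between, a chain of groups stops imposing constraints once one of its groups has slack $\gamma$.

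For $N=1$, (8) is the worst-case rate-distortion function. For example, releasing bits with error probability $C<1/2$ has rate $\log2+C\log C+(1-C)\log(1-C)$. Independent randomized response needs rate $(1-2C)\log\frac{1-C}C$. The ratio between the two is unbounded as $C\to0$.

## IV. From Shannon Capacity to the Schrödinger and Gaussian Mechanisms

We now compare (2) with (1) and evaluate it in three cases. By Stein's lemma, i.i.d. noise has rate at least $K_S(C)$ whenever $\delta_n$ stays bounded away from one.

**Proposition 2.** *If $S\ne\{0\}$, then $R_S(C)<K_S(C)$ for every $C>0$.*

### A. Small sensitivity: the Schrödinger rate

Let $m=1$, and let $J(C)$ be the least Fisher information of a law in $\mathcal P_C$. The Schrödinger densities of [5] are minimizers of this problem.

**Proposition 3.** *As $s\to0$, both $R_{[-s,s]}(C)$ and $K_{[-s,s]}(C)$ equal $\frac12J(C)s^2+o(s^2)$.*

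So, to first order and for vanishing $\delta$, no mechanism acting on the query answers improves the Schrödinger rate. For sums of records in $[0,s]$, however, Theorem 2 gives the optimal rate $\frac18J(C)s^2+o(s^2)$, which is four times smaller.

### B. Large sensitivity: maximum entropy

**Proposition 4.** *Let $S$ be the centered ball of radius $s$, and let $c(z)=|z|^\alpha$ with $\alpha>0$. Let $g\propto e^{-\theta c}$ be the density with $\mathbb E_g[c]=C$. As $s\to\infty$,*

$$R_S(C)=\log\operatorname{vol}(S)-h(g)+o(1),\qquad\liminf\frac{K_S(C)}{R_S(C)}\ge1+\frac\alpha m.$$

*The noise $g$ attains $R_S(C)$ up to $o(1)$.*

For scalar absolute error, the asymptotically optimal noise is thus the Airy law of [5] at small sensitivity and the Laplace law at large sensitivity.

### C. Quadratic cost: Shannon's formula

**Proposition 5.** *Let $S$ be the centered ball of radius $s$, and let $c(z)=|z|^2$. Then*

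$$\frac m2\log\left(1+\kappa_m\frac{s^2}C\right)\le R_S(C)\le\frac m2\log\left(1+\frac{s^2}C\right),\tag{9}$$

*where $\kappa_m=m\,\omega_m^{2/m}/(2\pi e)\to1$ and $\omega_m$ is the volume of the unit ball.*

*Moreover, put $\rho=s^2/(m\sigma^2)$ and $\mathsf V=\frac{\rho(\rho+2)}{2(1+\rho)^2}$. The umbrella mechanism with centered Gaussian laws of coordinate variances $\sigma^2$ and $(1+\rho)\sigma^2$ has cost $m\sigma^2+\eta s^2$. It is $(\varepsilon,2\eta)$-DP for $n$ adaptive queries, with*

$$\varepsilon=\frac{nm}2\log(1+\rho)+\sqrt{2nm\mathsf V\log(1/\eta)}+\log(1/\eta).\tag{10}$$

The quantity $\mathsf V$ is the dispersion of the Gaussian channel [22].

*Example:* Take $m=1$, $\sigma=s$, $n=1000$ and $\delta=10^{-8}$. Formula (10) gives $\varepsilon<486$. The exact privacy curve of the Gaussian mechanism [23] gives $\varepsilon\approx677$, and the two variances differ by a relative $5\cdot10^{-9}$.

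We leave open the exact second-order term in Theorem 1, and the analogue of Theorem 1 for exponentially small $\delta$.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[2] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," in *Proc. FOCS*, 2010.

[3] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," in *Proc. ICML*, 2015.

[4] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, and F. Wei, "Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime," in *Proc. ISIT*, 2022.

[5] W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, and L. Sankar, "Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity," in *Proc. ISIT*, 2023.

[6] A. Gilani, J. F. Gomez, S. Asoodeh, F. P. Calmon, O. Kosut, and L. Sankar, "Optimizing noise distributions for differential privacy," arXiv:2504.14730, 2025.

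[7] A. D. Sarwate, F. P. Calmon, O. Kosut, and L. Sankar, "An information theorist's tour of differential privacy," arXiv:2510.10316, 2025.

[8] J. Dong, W. J. Su, and L. Zhang, "A central limit theorem for differentially private query answering," arXiv:2103.08721, 2021.

[9] Y. Wei, A. Bienstock, and A. Polychroniadou, "Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy," arXiv:2606.08681, 2026.

[10] C. J. Lebeda, "Better Gaussian mechanism using correlated noise," in *Proc. SOSA*, 2025.

[11] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *Proc. FOCS*, 2010.

[12] P. Cuff and L. Yu, "Differential privacy as a mutual information constraint," in *Proc. CCS*, 2016.

[13] M. Braverman and A. Rao, "Information equals amortized communication," in *Proc. FOCS*, 2011.

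[14] J. M. Borden, D. M. Mason, and R. J. McEliece, "Some information theoretic saddlepoints," *SIAM J. Control Optim.*, vol. 23, 1985.

[15] S. Shamai and S. Verdú, "Worst-case power-constrained noise for binary-input channels," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[16] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, and R. Rogers, "Protection against reconstruction and its applications in private federated learning," arXiv:1812.00984, 2018.

[17] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[19] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

[20] H. Asi and J. C. Duchi, "Near instance-optimality in differential privacy," arXiv:2005.10630, 2020.

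[21] J. Fitzsimons, "Pure-DP statistical query release at the conjectured square-root rate," arXiv:2607.20418, 2026.

[22] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[23] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," in *Proc. ICML*, 2018.

[24] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci.*, vol. 39, 1953.

[25] P. J. Huber and E. M. Ronchetti, *Robust Statistics*, 2nd ed. Wiley, 2009.

## Appendix A: Proof of Lemma 2

The set $\mathcal P_C$ is convex, tight and weakly closed, hence weakly compact. Mutual information is weakly lower semicontinuous in the joint law. Consequently the infimum in (2) is attained, and the supremum may be restricted to finitely supported $\pi$.

Let $G$ have density proportional to $e^{-|z|}$. If $Z$ is independent of $G$, then $Z+bG$ has a $(1/b)$-regular density. If also $\mathbb E[c(Z)]<\infty$, Assumption 1 and dominated convergence give

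$$\lim_{b\downarrow0}\mathbb E[c(Z+bG)]=\mathbb E[c(Z)].\tag{11}$$

Taking $Z=0$ shows that $\mathcal P_C$ contains an $L$-regular $p$ for some $L$. For this $p$, identity (3) gives

$$I(\pi,p)\le\int D(T_vp\|p)\,\pi(dv)\le L\,\mathbb E_\pi|V|.\tag{12}$$

So $R_S$ and $K_S$ are finite. Since $I(\pi,p)$ is convex in $p$, the function $R_S$ is convex, and hence continuous on $(0,\infty)$. This proves part 1.

Fan's theorem [24] gives $\min_p\sup_\pi=\sup_\pi\min_p$ for a real function that is convex and lower semicontinuous in $p$ on a compact convex set, and concave in $\pi$ on a convex set. It applies to $I(\pi,p)$ with $\pi$ finitely supported, which proves part 2.

For part 3, choose $C'<C$ with $R_S(C')\le R_S(C)+\xi/2$, and let $Z$ be optimal for $C'$. By (11), the law $p$ of $Z+bG$ lies in $\mathcal P_C$ for small $b$. By data processing, $\sup_\pi I(\pi,p)\le R_S(C')$.

Let $S_0\subset S$ be a finite $(b\xi/2)$-net. Let $\pi$ maximize $I(\pi,p)$ among laws on $S_0$, and put $q=\pi*p$. All likelihood ratios involved are bounded, so the derivative of $I(\cdot,p)$ at $\pi$ toward the point mass at $v\in S_0$ is $D(T_vp\|q)-I(\pi,p)$. This derivative is nonpositive. Therefore $D(T_vp\|q)\le R_S(C')$ on $S_0$.

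Finally, $D(T_vp\|q)=\int p(z)\log\frac{p(z)}{q(z+v)}\,dz$ is $(1/b)$-Lipschitz in $v$, because $q$ is $(1/b)$-regular. So the bound extends to $S$ with a loss of $\xi/2$. $\square$

## Appendix B: Two Auxiliary Lemmas

**Lemma 3.** *If $\mathsf E_\varepsilon(P\|Q)\le\delta<1$, there is a probability law $\widetilde P$ with*

$$(1-\delta)\widetilde P\le P,\qquad(1-\delta)\widetilde P\le e^\varepsilon Q.\tag{13}$$

*If $X$ takes at most $k$ values and $\mathsf E_\varepsilon(P_{Y|X=x}\|Q)\le\delta$ for all $x$, then*

$$I(X;Y)\le\varepsilon+1+\delta\log k.\tag{14}$$

*Proof.* The measure $\min(P,e^\varepsilon Q)$ has mass at least $1-\delta$. Normalizing it gives (13).

For (14), write $P_{Y|X}$ as a mixture with weight $1-\delta$ on the channel $\widetilde P_{Y|X}$. That channel has mutual information at most $\varepsilon-\log(1-\delta)$, and the other component has at most $\log k$. Now use convexity in the channel and $-(1-\delta)\log(1-\delta)\le1$. $\square$

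**Lemma 4.** *Let $\pi$ be finitely supported and $V_n\sim\pi$. If $I(V_n;Z_n)\to0$ and $\limsup\mathbb E[c(Z_n)]\le C$, then*

$$\liminf I(V_n;V_n+Z_n)\ge r_\pi(C).$$

*Proof.* Pass to a subsequence attaining the lower limit. By tightness, pass to a further subsequence along which $(V_n,Z_n)$ converges in law to some $(V,Z)$. Lower semicontinuity gives $\mathbb E[c(Z)]\le C$ and $I(V;Z)=0$. It also bounds the lower limit from below by $I(V;V+Z)\ge r_\pi(C)$. $\square$

We also use two standard facts. If $V_1,\dots,V_n$ are independent, then $\sum_jI(V_j;W)\le I(V_1,\dots,V_n;W)$. If they are identically distributed and $j^*$ is an independent uniform index, then $I(V_{j^*};W_{j^*})\le\frac1n\sum_jI(V_j;W_j)$.

## Appendix C: Proof of Theorem 1

### A. Achievability

Fix $0<C'<C/(1-\delta)$ and $\xi>0$. Take $p\in\mathcal P_{C'}$ and $q=\pi*p$ from part 3 of Lemma 2. Assumption 1 gives $\mathbb E_q[c]<\infty$.

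If $\delta=0$, put $\tau=0$. Otherwise choose $\tau\in(0,\delta)$ with $(1-\tau)C'<C$. Set

$$\eta_n=\min\{(\delta_n-\tau)/2,\ 1/n\},$$

so that $\log(1/\eta_n)=o(n)$.

With probability $\tau$, add no noise. Otherwise run the umbrella mechanism $(p,q,\eta_n)$. Each answer has expected cost at most $(1-\tau)C'+\eta_n\mathbb E_q[c]$, which is below $C$ for large $n$. By Proposition 1 and joint convexity of $\mathsf E_\varepsilon$, the mechanism is $(\varepsilon,\delta_n)$-DP with

$$\varepsilon\le n(R_S(C')+\xi)+o(n).$$

Let $\xi\downarrow0$ and $C'\uparrow C/(1-\delta)$, and take a diagonal sequence.

### B. Converse

Fix a finitely supported $\pi$ on $S$. Its support generates a finitely generated torsion-free abelian group, which is isomorphic to some $\mathbb Z^r$. If $U_1$ is uniform on a box $F$ in this group and independent of $V_1\sim\pi$, then

$$I(V_1;U_1+V_1)=H(U_1+V_1)-H(U_1)\le\log\frac{|F+\operatorname{supp}\pi|}{|F|}.$$

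For each $n$, choose $F$ so large that this is at most $1/n$.

Let $M$ be admissible in Definition 2 with parameters $(\varepsilon_n,\delta_n)$, and put $\lambda=-\log(1-\delta_n)$. Let $(U,V)$ consist of $n$ independent copies of $(U_1,V_1)$, and set $X=U+V$. Given $(U,V)=(u,v)$, draw $Y$ from the law $\widetilde M_{u,v}$ that Lemma 3 provides for the pair $(M_{u+v},M_u)$. Thus

$$\widetilde M_{u,v}\le e^\lambda M_{u+v},\qquad\widetilde M_{u,v}\le e^{\varepsilon_n+\lambda}M_u.\tag{15}$$

Put $Z=Y-X$. The first bound in (15) gives

$$\frac1n\sum_j\mathbb E[c(Z_j)]\le\frac C{1-\delta_n}.$$

It also gives $I(V;Y\mid X)\le\mathbb E\,D(\widetilde M_{U,V}\|M_X)\le\lambda$. Since $Z$ is a function of $(X,Y)$,

$$\sum_jI(V_j;Z_j)\le I(V;X)+I(V;Y\mid X)\le1+\lambda.\tag{16}$$

Next, $V_j+Z_j=Y_j-U_j$ is a function of $(U,Y)$, and $U$ is independent of $V$. The second bound in (15) therefore gives

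$$\sum_jI(V_j;V_j+Z_j)\le I(V;Y\mid U)\le\mathbb E\,D(\widetilde M_{U,V}\|M_U)\le\varepsilon_n+\lambda.\tag{17}$$

Choose a uniform coordinate $j^*$. Since $\lambda$ stays bounded, (16) gives $I(V_{j^*};Z_{j^*})\to0$. Lemma 4 and (17) yield

$$\liminf\frac{\varepsilon_n}n\ge r_\pi\!\left(\frac C{1-\delta}\right).$$

Taking the supremum over $\pi$ and using part 2 of Lemma 2 finishes the proof. $\square$

## Appendix D: Proof of Theorem 2

### A. Achievability

Apply part 3 of Lemma 2 to $A$ and $C'<C$, obtaining $p$ and $q=\pi*p$. Let $M^0$ add i.i.d. noise $p$ to the sums. For $i\in[N]$, let $M^i$ omit row $i$ and add i.i.d. noise $q$.

If $d$ and $d'$ differ in row $i$, the log-likelihood ratio of $M_d^0$ against $M_{d'}^i$ is (5) with $v_j=x_{ij}\in A$. Apply the concentration argument of Proposition 1, and then Lemma 1 with $k=N$ and $\eta=\min\{\delta_n/2,1/n\}$. The resulting mixture has

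$$\varepsilon\le n(R_A(C')+\xi)+o(n).$$

By Assumption 1, the mechanisms $M^i$ have uniformly bounded expected cost per query. So the mixture has cost at most $C$ for large $n$. Let $\xi\downarrow0$ and $C'\uparrow C$.

### B. Converse

Let $\pi$ be supported on $k$ points of $A$. Draw all entries $X_{ij}$ independently from $\pi$, run an admissible mechanism, and put $Z_j=Y_j-\sum_iX_{ij}$.

Condition on all rows except row $i$. Apply (14), taking for $Q$ the output law when row $i$ has a fixed value. Since $X_{ij}+Z_j$ is a function of $Y$ and the other rows,

$$\sum_jI(X_{ij};X_{ij}+Z_j)\le\varepsilon_n+1+\delta_nn\log k.$$

Choose independent uniform indices $i^*,j^*$, and set $V=X_{i^*j^*}$ and $Z=Z_{j^*}$. Then $\mathbb E[c(Z)]\le C$ and $I(V;V+Z)\le\varepsilon_n/n+o(1)$.

Given the array, the output and $j^*$, the law of $V$ is the empirical law $\widehat\pi$ of column $j^*$. Hence

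$$I(V;Z)\le\mathbb E\,D(\widehat\pi\|\pi)\le\mathbb E\,\chi^2(\widehat\pi\|\pi)=\frac{k-1}N\to0.$$

Lemma 4 and part 2 of Lemma 2 give $\liminf\varepsilon_n/n\ge R_A(C)$. $\square$

## Appendix E: Proof of Theorem 3

Denote the right side of (8) by $R_\gamma(C)$. The function $\Lambda_\gamma$ is uniformly continuous on the simplex. Mixing a channel with a zero-cost channel, with weight $t$ on the latter, scales the cost by $1-t$ and moves the joint law by at most $t$ in total variation. So $R_\gamma$ is continuous on $(0,\infty)$.

We use two facts about types [18, Ch. 2]. There are $n^{O(1)}$ joint types of length $n$. Given a sequence $w$ with the appropriate marginal type, the number of sequences $y$ for which $(w,y)$ has joint type $Q$ lies between $n^{-O(1)}e^{nH_Q(Y|W)}$ and $e^{nH_Q(Y|W)}$.

### A. Achievability

Fix $R>R_\gamma(C)$. Choose $\tau\in(0,C/2)$ with $R_\gamma(C-2\tau)\le R-2\tau$. For large $n$, rounding shows that every type $P$ on $\mathcal X^N$ extends to a joint type $Q_P$ with cost at most $C-\tau$ and $\Lambda_\gamma(Q_P)\le R-\tau$. Information quantities below are computed under $Q_P$.

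Call $T$ *heavy* if $T=\emptyset$ or $I(T)+\gamma>|T|(R-\tau)$. Let $\mathcal T_P$ be the smallest family that contains $\emptyset$ and contains $T\cup\{i\}$ for every heavy member $T$ and every $i$.

A nonempty $T\in\mathcal T_P$ ends a chain whose earlier sets are heavy. For that chain, every term in (7) except the last exceeds $R-\tau$. Since $\Lambda_\gamma(Q_P)\le R-\tau$, we conclude that

$$I(T)\le|T|(R-\tau).\tag{18}$$

For a dataset $x$, let $x_{T^c}$ denote its rows outside $T$. Define

$$\nu_{P,T}(y\mid x):=e^{-nH(Y|X)-n|T|R}\ \mathbf 1\{(x_{T^c},y)\text{ has type }(Q_P)_{X_{T^c}Y}\}.$$

This measure has mass at most $e^{n(I(T)-|T|R)}$. Three consequences follow for $T\in\mathcal T_P$.

1. For $T=\emptyset$, the mass lies in $[n^{-O(1)},1]$ if $x$ has type $P$, and is zero otherwise.
2. For $T\ne\emptyset$, the mass is at most $e^{-n\tau}$, by (18).
3. If $T$ is not heavy, the mass is at most $e^{-n(\gamma+\tau)}$.

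Let $\nu=\sum_P\sum_{T\in\mathcal T_P}\nu_{P,T}$, and let $M_x$ be $\nu(\cdot\mid x)$ normalized. For large $n$, the normalizer lies in $[n^{-O(1)},2]$. Except with exponentially small probability, $(x,Y)$ has type $Q_P$, where $P$ is the type of $x$. So the cost constraint holds for large $n$.

Now let $x$ and $x'$ differ in row $i$. If $i\in T$, then $\nu_{P,T}(\cdot\mid x)=\nu_{P,T}(\cdot\mid x')$. If $i\notin T$ and $T$ is heavy, then $T\cup\{i\}\in\mathcal T_P$ and

$$\nu_{P,T}(\cdot\mid x)\le e^{nR}\,\nu_{P,T\cup\{i\}}(\cdot\mid x').$$

Each term at $x'$ is used at most twice. The remaining terms at $x$ are not heavy. So for every event $E$,

$$\nu(E\mid x)\le2e^{nR}\nu(E\mid x')+n^{O(1)}e^{-n(\gamma+\tau)}.$$

The last term is absent when $\gamma=\infty$, since every set is then heavy. After normalization, $M$ is $(nR+O(\log n),\delta_n)$-DP for large $n$.

### B. Converse for $\gamma>0$

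Take admissible mechanisms along a subsequence on which $\varepsilon_n/n\to R<\infty$. Averaging over simultaneous permutations of input columns and output coordinates preserves privacy and cost. We may therefore assume that each mechanism commutes with these permutations.

Fix $P_X$, and choose datasets $x$ whose types converge to $P_X$. Discard the joint types of $(x,Y)$ whose probability is less than $1/n$ divided by the number of types. Their total probability is at most $1/n$. Hence some joint type $Q_n$ has probability at least $n^{-O(1)}$ and cost at most $C/(1-1/n)$. Along a further subsequence, $Q_n\to Q$, where $Q$ has marginal $P_X$ and cost at most $C$. Information quantities now refer to $Q$.

Let $x^T$ be $x$ with every entry of the rows in $T$ replaced by one fixed symbol. Put

$$B_T:=\{y:\ (x_{T^c},y)\text{ has type }(Q_n)_{X_{T^c}Y}\}.$$

Then $B_T\subseteq B_{T\cup\{i\}}$ and $|B_T|=e^{nH(Y|X_{T^c})+o(n)}$. The column permutations fixing $x^T$ act transitively on $B_T$. So $M_{x^T}$ gives the same mass $a_T$ to each point of $B_T$. In particular, $a_\emptyset=e^{-nH(Y|X)+o(n)}$.

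Applying DP to the event $B_T$ shows that

$$a_T|B_T|\ge2\delta_n\quad\Longrightarrow\quad a_{T\cup\{i\}}\ge\tfrac12e^{-\varepsilon_n}a_T.\tag{19}$$

Suppose that $R<\Lambda_\gamma(Q)$. Take a maximizing chain in (7), and put $T_0=\emptyset$. Then $I(T_j)-jR>-\gamma$ for $0\le j<r$, and $I(T_r)>rR$. We claim that for $0\le j\le r$,

$$a_{T_j}\ge e^{-nH(Y|X)-njR-o(n)},\quad\text{and hence}\quad a_{T_j}|B_{T_j}|\ge e^{n(I(T_j)-jR)-o(n)}.$$

The claim holds for $j=0$. If it holds for some $j<r$, the second bound exceeds $2\delta_n$ for large $n$, and (19) gives the claim for $j+1$. At $j=r$ the claim says that a probability exceeds one, a contradiction.

Thus $R\ge\Lambda_\gamma(Q)$. Since $P_X$ was arbitrary, $R\ge R_\gamma(C)$.

### C. Converse for $\gamma=0$

Draw the columns independently from $P_X$. By (14), the mutual information between row $i$ and the output, given the other rows, is at most $\varepsilon_n+1+\delta_nn\log|\mathcal X|$.

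Let $(X,Y)$ be a uniformly chosen column together with its output. Given the other rows, row $i$ has entropy $nH(X_i\mid X_{-i})$. Given the output as well, it has entropy at most $nH(X_i\mid X_{-i},Y)$. Hence

$$\max_iI(X_i;Y\mid X_{-i})\le\varepsilon_n/n+o(1).$$

Since $X\sim P_X$ and $\mathbb E[c(X,Y)]\le C$, this completes the proof. $\square$

## Appendix F: Proofs of Section IV

### A. Proof of Proposition 2

By compactness and lower semicontinuity, some $p^\circ$ attains $K=K_S(C)$. We have $K>0$, since no probability law is invariant under a nonzero shift. By (3),

$$r_\pi(C)\le I(\pi,p^\circ)\le K-D(\pi*p^\circ\|p^\circ).$$

Thus $R_S(C)\le K$.

Suppose equality holds. By Lemma 2 there are laws $\pi_k$ on $S$ with $r_{\pi_k}(C)\to K$, and hence $D(\pi_k*p^\circ\|p^\circ)\to0$. Every weak limit point $\pi$ of this sequence satisfies $\pi*p^\circ=p^\circ$. Its characteristic function therefore equals one near the origin, so $\pi$ is the point mass at zero. Hence $\mathbb E_{\pi_k}|V|\to0$. Now (12) gives $r_{\pi_k}(C)\to0$, contradicting $K>0$. $\square$

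### B. Proof of Proposition 3

The Fisher information of any law on $\mathbb R$ can be written as

$$\mathcal J(p)=\sup_{\psi\in C_c^1}\mathbb E_p[2\psi'-\psi^2].$$

This equals $\int p'^2/p$ if $p$ has an absolutely continuous density, and is infinite otherwise [25, Sec. 4.4]. In particular $\mathcal J$ is convex, so it does not increase under convolution. Also $J$ is convex and finite, hence continuous.

For the upper bound, let $p$ be $L$-regular and put $u=\log\frac{p(Z-v)}{p(Z)}$ with $Z\sim p$. Then $|u|\le L|v|$ and $D(T_vp\|p)=\mathbb E[ue^u-e^u+1]$. Dominated convergence gives

$$D(T_vp\|p)=\tfrac12\mathcal J(p)v^2+o(v^2).$$

By (11) and continuity of $J$, regular laws in $\mathcal P_C$ have Fisher information arbitrarily close to $J(C)$. Hence $\limsup K_{[-s,s]}(C)/s^2\le J(C)/2$.

For the lower bound, let $Z_s$ be optimal in (2), let $V=\pm s$ be uniform, and put $Y=V+Z_s$. Pinsker's inequality gives $2I(V;Y)\ge\mathbb E[(\mathbb E[V/s\mid Y])^2]$. Using $x^2\ge2xy-y^2$ with $y=s\psi(Y)$, we obtain

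$$2R_{[-s,s]}(C)\ge2\,\mathbb E[V\psi(Y)]-s^2\,\mathbb E[\psi(Y)^2]=s^2\big(\mathbb E[(2\psi'-\psi^2)(Z_s)]+o(1)\big).$$

Take a sequence $s\to0$ attaining the lower limit of $R_{[-s,s]}(C)/s^2$, along which $Z_s$ converges in law to some $p\in\mathcal P_C$. Taking the supremum over $\psi$ bounds that limit from below by $\mathcal J(p)/2\ge J(C)/2$. Since $R_S\le K_S$, both claims follow. $\square$

### C. Proof of Proposition 4

Let $V$ be uniform on $S$, and let $\mathbb E[c(Z)]\le C$. Using $g(y-\cdot)$ as a test density for $V$ given $V+Z=y$,

$$I(V;V+Z)\ge\log\operatorname{vol}(S)+\mathbb E[\log g(Z)]\ge\log\operatorname{vol}(S)-h(g).$$

Conversely, let $q(y)\propto\exp(-\operatorname{dist}(y,S)/\sqrt s)$. Its normalizer is $(1+o(1))\operatorname{vol}(S)$. So, uniformly in $v\in S$,

$$D(T_vg\|q)\le\log\operatorname{vol}(S)-h(g)+\frac{\mathbb E_g|Z|}{\sqrt s}+o(1).$$

With (3), this proves the formula for $R_S(C)$. In particular, $R_S(C)=m\log s+O(1)$.

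Now fix a centered ball $B$ of radius $t$, and let $p\in\mathcal P_C$. Markov's inequality gives $p(B)\ge1-Ct^{-\alpha}$. For $v$ uniform on the shell $s/2\le|v|\le s$,

$$\mathbb E_v[p(B+v)]\le2(t/s)^m\,p\{|z|\ge s/2-t\}=O(s^{-m-\alpha}),$$

uniformly in $p$. Choose $v$ with $p(B+v)$ at most this average. By data processing,

$$D(T_vp\|p)\ge p(B)\log\frac1{p(B+v)}-\log2.$$

Hence $\liminf K_S(C)/\log s\ge(1-Ct^{-\alpha})(m+\alpha)$. Let $t\to\infty$. $\square$

### D. Proof of Proposition 5

Rescale so that $\sigma=1$, and hence $|v|^2\le m\rho$ on $S$. Each term of (5) equals $\frac m2\log(1+\rho)+W$, where

$$W=\frac{-\rho|Z|^2+2\langle Z,v\rangle+|v|^2}{2(1+\rho)}.$$

For $\lambda\ge0$ and $b=\lambda\rho/(1+\rho)$, a Gaussian integral gives

$$\log\mathbb E[e^{\lambda W}]\le-\frac m2\log(1+b)+\frac{mb}2+\frac{\lambda^2m\rho}{2(1+\rho)^2}\le\frac{\lambda^2m\mathsf V}2,$$

where we used $b-\log(1+b)\le b^2/2$. This bound holds conditionally on the past. The Chernoff bound and Lemma 1 then give (10).

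Since $\mathbb E[W]\le0$, the choice $\sigma^2=C/m$ and identity (3) give the upper bound in (9).

For the lower bound, part 3 of Lemma 2 lets us restrict (2) to regular densities. These are bounded, so their entropy is finite. For $V$ uniform on $S$, the entropy power inequality gives

$$I(V;V+Z)=h(V+Z)-h(Z)\ge\frac m2\log\left(1+e^{2(h(V)-h(Z))/m}\right).$$

Substituting $h(V)=\log(\omega_ms^m)$ and $h(Z)\le\frac m2\log(2\pi eC/m)$ proves (9). Stirling's formula gives $\kappa_m\to1$. $\square$
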